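\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wm}{\mathrm{wm}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\eps}{\varepsilon}
\newtheorem{observation}{Observation}

\begin{document}
\title{Strategic Proxy Voting without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study proxies who repeatedly manipulate the weighted median rule on the
line. Bielous and Meir showed that truth-oriented proxies keep the outcome
within its initial distance from the true median. They proved convergence to
the median for dynamics in which no proxy ever crosses it, and conjectured that
proxies who do cross eventually return.

We prove an almost-sure form of this conjecture and refute its worst-case form.
Suppose that the truthful state is manipulable, the median voter is unique, the
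order of play is fair or random, and each move has a moderate size with
probability bounded away from zero. Then truth-oriented play from the truthful
state converges almost surely to an equilibrium at the true median. The same
holds for arbitrary better-responses and initial states, provided that certain
degenerate states are avoided. Without the noise, four truth-oriented proxies
can cycle. With two voters at the median, even uniformly random truth-oriented
play can diverge almost surely.

\keywords{Computational Social Choice \and Proxy Voting \and Iterative Voting
\and Better-Response Dynamics.}
\end{abstract}

\section{Introduction}

In proxy voting, a few active voters (proxies) announce positions, and everyone
else (the followers) hands their vote to one of them. When positions lie on a
line and votes go to the nearest proxy, the weighted median rule elects the
proxy closest to the median voter~\citep{cohensius2017}. The outcome thus misses
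the median of the population by some distance $\Delta$, and proxies may gain by
announcing positions that they do not hold.

\citet{bielous2023} asked what happens when proxies do so repeatedly. Their
Theorem~3 and Corollary~1 concern truth-oriented proxies, who tell the truth
whenever it is an optimal way to improve. Starting from the truthful state, such
proxies never take the outcome farther than $\Delta$ from the true median. Their
Corollary~2 gives convergence to the true median when large steps recur and the
dynamics is \emph{monotone}, meaning that no proxy ever reports a position on the
opposite side of the median.

Monotonicity freezes the median. A proxy carries a vote of its own, so a proxy
that crosses can drag the median along, and the others then compete for the
wrong point. Bielous and Meir showed that on a discrete line this can end in a
bad equilibrium. For the real line they conjectured, at the end of their
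Section~4, that play still converges and that crossing proxies are eventually
driven back to their own side.

We show that the answer depends on how better-responses are chosen. An
adversary can make truth-oriented proxies cycle forever. But if the median
voter is unique and the order of play is fair, then any fixed amount of suitable
noise brings the outcome to the true median.

\subsection{Related Work}

The delegation model is that of \citet{cohensius2017}, and the game was
introduced by \citet{bielous2022,bielous2023}. We know of no convergence result
for its non-monotone dynamics. \citet{sabato2017} study equilibria of a related
candidacy game in which candidates have no vote. The pull of a fixed, known
median on two policy-motivated candidates is
classical~\citep{wittman1977,calvert1985}, and the last stage of our dynamics is a
contest of this kind. \citet{gruszecki2026} also mix strategic and truthful
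agents. They bound the quality of equilibria of a different location mechanism.

Random better-responses were studied by \citet{friedman2001} and, in aggregative
games with quasi-concave payoffs, by \citet{dindos2006}. We use the standard idea
that short improvement paths into an absorbing set give almost-sure
convergence~\citep{young1993,friedman2001}. Following \citet{meir2017}, we treat the
choice of the mover separately from the choice of the move. These ideas do not
settle our question by themselves. The game has a continuum of actions,
discontinuous payoffs, and equilibria away from the true median, so both the
paths and the absorbing set have to be found.

\subsection{Contribution and Paper Structure}

We assume complete information, a manipulable truthful state, and a
tie-breaking rule that depends only on the tied positions. Informally, a move is
\emph{moderate} if it is nearly truthful when the truth improves the outcome, and
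otherwise takes between one half and three quarters of the available shift in
the outcome. A state is \emph{regular} unless its median has been displaced to or
beyond an extreme peak of the proxies, or onto certain coinciding voters. Our
results are the following.
\begin{itemize}
\item The bound $\Delta$ holds from the truthful state whenever proxies report
points between their peaks and the current outcome. The moves may be
simultaneous and need not be improving. [Section~\ref{sec:single}]
\item Fair, moderate play through regular states brings every proxy back to its
own side, from any initial state. The number of moves is polynomial in the
number of proxies and the fairness parameter, and does not depend on the
followers. [Section~\ref{sec:return}]
\item Our main result: if the median voter is unique, the order is fair or
random, states are regular, and each move is moderate with probability at least
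$\eps$, then play converges almost surely to an equilibrium at the true median.
All other moves may be adversarial. Regularity is automatic for truth-oriented
proxies who start from the truth. [Section~\ref{sec:conv}]
\item Neither the noise nor the uniqueness of the median voter can be dropped.
[Section~\ref{sec:div}] Nor can fairness or regularity. [Appendix~\ref{app}]
\end{itemize}

\section{Model and Preliminaries}

We recall the Strategic Proxy Games (SPG) of \citet{bielous2023}.

\paragraph{Model.}
There are $m$ proxies and $n$ followers, together called voters. Voter $i$ has a
true position, or peak, $p_i\in\R$. A \emph{state} $s\in\R^m$ lists the reports of
the proxies. In state $s$, proxies are located at their reports and followers at
their peaks. Let $k=\lceil (n+m)/2\rceil$. The \emph{median} $\mu(s)$ is the $k$-th
smallest location of a voter. The \emph{true median} $\med$ is the median of the
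truthful state.

\paragraph{Weighted median voting rule.}
Every voter gives one vote to the report nearest to its location. A tie between
two positions is broken by a fixed rule that depends only on these positions,
for example in favor of the left one. The \emph{outcome} $\wm(s)$ is the $k$-th
smallest vote, and a report \emph{wins} if it equals the outcome. A voter's choice
is a non-decreasing function of its location, which gives the following.

\begin{lemma}[\citet{cohensius2017}]\label{lm:nearest}
The outcome $\wm(s)$ is the report chosen by a voter located at $\mu(s)$.
\end{lemma}

We use this lemma throughout without mention. No general argument below depends
on the particular value of $k$, so every statement also holds with left and
right exchanged.

\paragraph{Preferences and dynamics.}
Proxies have single-peaked preferences over outcomes, not necessarily symmetric:
$j$ strictly prefers $x$ to $y$ if $p_j\le x<y$ or $y<x\le p_j$. A
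\emph{better-response} is a report that yields a strictly preferred outcome, and a
proxy \emph{can improve} if it has one. A state where no proxy can improve is a
pure Nash equilibrium (PNE).

A \emph{dynamics} is a sequence of states, each obtained from the previous one by
a single better-response, called a \emph{move}. It stops only at a PNE, which is
then its limit. A \emph{run} is a sequence of consecutive moves. A proxy is
\emph{truth-oriented} if it moves to its peak whenever this is a better-response
that is at least as good as any other.

\paragraph{Normalization.}
We set $\med=0$. By Theorem~2 of \citet{bielous2023}, the truthful state is not a
PNE exactly when no proxy has peak $0$ and there are proxies on both sides of
$0$. \emph{We assume this throughout.} In particular, some follower is at $0$. The
median voter is \emph{unique} if only one follower is at $0$.

Let $L$ and $R$ be the sets of proxies with negative and positive peaks, and let
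$p_{\min}$ and $p_{\max}$ be the extreme peaks of proxies. Let $\Delta$ and $P$ be
the smallest and largest values of $|p_j|$ over proxies. Let $\gamma>0$ be the
smallest distance between two distinct true positions of voters.

\paragraph{Strays.}
For a state $s$, write
\[
u=\max_{j\in L}s_j,\qquad v=\min_{j\in R}s_j,\qquad \rho=\max\{|u|,|v|\}.
\]
We call $\rho$ the \emph{radius}. At least $k$ voters have non-positive peaks, and
all of them are located at or left of $\max\{0,u\}$. With the symmetric fact,
this gives
\begin{equation}\label{eq:uv}
\min\{0,v\}\le\mu(s)\le\max\{0,u\}.
\end{equation}
A \emph{stray} is a proxy $j\in L$ with $s_j\ge0$, or a proxy $j\in R$ with
$s_j\le0$. A state is \emph{monotone} if it has no strays. Its median is then $0$.

\paragraph{Regular states.}
A state is \emph{regular} if $\mu(s)=0$, or if all of the following hold:
\begin{itemize}
\item $p_{\min}<\mu(s)<p_{\max}$;
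\item at most one proxy reports $\mu(s)$;
\item if a proxy reports $\mu(s)$ truthfully, then no follower is at $\mu(s)$.
\end{itemize}

\begin{example}\label{ex:main}
Four proxies have peaks $(p_1,p_2,p_3,p_4)=(-11,-12,12,13)$, and three followers
are at $-13$, $0$ and $1$. The truthful outcome is $-11$, so $\Delta=11$. Proxy~3
can win by reporting $10$. Proxy~2 can then win by reporting $9$, which makes it
a stray and shifts the median to $1$.
\end{example}

\section{Manipulation by Proxies}\label{sec:single}

\subsection{The Set of Better-Responses}

Fix a state with median $\mu$ and outcome $w$, and a proxy $j$. We write $x$ for a
new report of $j$, and $\mu',w'$ for the resulting median and outcome. A move is
\emph{leftward} if $p_j<w$, and then $w'<w$. Rightward moves are symmetric.

Let $a\le b$ be the $(k-1)$-th and $k$-th smallest locations of the voters other
than $j$. Then $\mu'$ is the point of $[a,b]$ nearest to $x$, and $\mu$ is the point
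of $[a,b]$ nearest to $s_j$. Let $d(y)$ be the distance from $y$ to the nearest
report of another proxy, and put
\[
\ell=a-d(a),\qquad r=b+d(b).
\]
Every $x\in(\ell,r)$ wins. Moreover, every outcome that $j$ can bring about,
including $w$, lies in $[\ell,r]$. This is because $|w'-\mu'|\le d(\mu')$, and both
$y-d(y)$ and $y+d(y)$ are non-decreasing in $y$.

\begin{lemma}\label{lm:br}
Let $p_j<w$. Then $j$ can improve if and only if $\ell<w$, and in that case one
of the following holds.
\begin{itemize}
\item[\textup{(T)}] Every point of $[p_j,w)$ is a better-response, and $p_j$ is at
least as good as any other.
\item[\textup{(I)}] The peak is not a better-response, $p_j\le\ell$, and the set of
better-responses is $(\ell,w)$ or $[\ell,w)$. Each of them wins and differs from
the reports of the other proxies. Also, $a$ is the position of a follower and
$(\ell+w)/2\le a$.
\end{itemize}
In both cases, a better-response $x\in[p_j,w)$ gives $w'=x$ or $x<w'\le\mu'$.
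\end{lemma}
\begin{proof}
No outcome is left of $\ell$, so $\ell<w$ is necessary. Assume it, and let $y$ be
the choice of a voter at $a$ among the reports of the other proxies.

If $y=\ell$, then every $x<w$ yields the outcome $\max\{x,\ell\}$. Hence (T) holds,
and $x<\ell$ gives $w'=\ell\le a=\mu'$.

Otherwise $y=a+d(a)>a$, and no other proxy reports a point of $(\ell,y)$. Thus $a$
is the position of a follower, $b\le y$, and $w\le r=y=2a-\ell$. Every $x<\ell$ and
every $x\ge r$ yields the outcome $y$, which is no improvement. The report $\ell$
either wins or yields $y$, and it yields $y$ if another proxy is already at $\ell$.
So every better-response is a winning report in $[\ell,w)$ that no other proxy
holds. If $p_j$ is one of them, then (T) holds. If not, then $p_j\le\ell$ and (I)
holds.\qed
\end{proof}

\begin{lemma}\label{lm:who}
Let $p_j<w$.
\begin{itemize}
\item[\textup{(a)}] Proxy $j$ can improve if at least $k-1$ other voters are strictly
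left of $w$, and in particular if $\mu<w$. It can also improve if $w=\mu$ and it
is the only proxy there.
\item[\textup{(b)}] Proxy $j$ cannot improve if $w<\mu$ and another proxy reports $w$,
or if $s_j<w=\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
In (a), either $a<w$, or $a=w$ and $d(a)>0$. Hence $\ell<w$.

In the first case of (b), fewer than $k-1$ voters are strictly left of $w$, so
$w\le a\le\mu$. No report lies in $(w,2\mu-w)$, so $d(a)=a-w$. In the second case,
$a=w$ and $d(a)=0$. Either way $\ell=w$.\qed
\end{proof}

\subsection{Bounded Outcomes}

By Lemma~\ref{lm:br}, a truth-oriented proxy always moves to a point between its
peak and the current outcome. This property alone gives the bound of
\citet{bielous2023}.

\begin{theorem}\label{thm:bound}
Start from the truthful state. At each step, let any set of proxies change their
reports, each to a point of the closed interval between its peak and the current
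outcome. Then $u\le\Delta$ and $v\ge-\Delta$ in every state, and the median and the
outcome stay in $[-\Delta,\Delta]$.
\end{theorem}
\begin{proof}
Suppose that $s_j\in[p_j,\Delta]$ for $j\in L$ and $s_j\in[-\Delta,p_j]$ for $j\in R$,
as is true initially. If $\mu=0$, then $|w|\le\Delta$, since a proxy with
$|p_j|=\Delta$ has $|s_j|\le\Delta$. If $\mu>0$, then $\mu\le u\le\Delta$ by
\eqref{eq:uv}. Hence $|w-\mu|\le u-\mu$, so $w\in[2\mu-u,u]\subseteq[-\Delta,\Delta]$.
The case $\mu<0$ is symmetric. As $|w|\le\Delta$, the supposition also holds after
the next step.\qed
\end{proof}

\begin{lemma}\label{lm:regular}
Every regular PNE has outcome $0$. In a truth-oriented dynamics from the truthful
state, every state is regular and none is a PNE.
\end{lemma}
\begin{proof}
Consider a regular state. If $w\ne\mu$, then a proxy with peak $p_{\min}$ or
$p_{\max}$ can improve by Lemma~\ref{lm:who}(a). If $w=\mu>0$, then the single proxy
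at $\mu$ can improve unless it is truthful. If it is truthful, exactly $k-1$
voters are left of $\mu$, and a proxy of $L$ at $u\ge\mu$ can improve. The case
$w=\mu<0$ is symmetric.

A truth-oriented move goes to the mover's peak, or to a point strictly between
the peak and the outcome that no other proxy holds. By Theorem~\ref{thm:bound},
play from the truthful state therefore keeps $u<\Delta$ and $v>-\Delta$, so
$\mu\in(-\Delta,\Delta)$. This interval contains no peak of a proxy, and the
reports in it are distinct. Hence the state is regular. If $w\ne\mu$, an extreme
proxy can improve, and if $w=\mu$, the proxy at $\mu$ can.\qed
\end{proof}

\section{Convergence without Monotonicity}\label{sec:conv}

\subsection{Noisy Dynamics}

\paragraph{Moderate moves.}
A leftward move of $j$ to $x$ is \emph{moderate} if it is of one of two kinds,
according to the case of Lemma~\ref{lm:br}.
\begin{itemize}
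\item A \emph{homing} move: case (T) holds, $x\in[p_j,w)$ and $x-p_j<\gamma$.
\item An \emph{interior} move: case (I) holds and $x=w-\lambda(w-\ell)$ with
$\frac12<\lambda\le\frac34$.
\end{itemize}
Rightward moves are symmetric. Every proxy that can improve has a moderate move,
and every moderate move lands between the mover's peak and the outcome.
Lemma~\ref{lm:br} and the definition of $\gamma$ give the following.

\begin{observation}\label{obs}
After a leftward interior move, $w'=x<\mu'\le\mu$, and $\mu'=a$ is the position of a
follower. A homing move lands strictly on the mover's own side of $0$, and it
lands on a follower only if $x=p_j$.
\end{observation}

\paragraph{Fairness.}
A proxy is \emph{passed over} when it can improve but another proxy moves. A run
or a dynamics is \emph{$B$-fair} if no proxy is passed over more than $B$ times
without moving in between. For example, the \emph{queue rule} keeps the proxies in
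a queue, lets the first one that can improve move, and sends it to the back. It
is $(m-1)$-fair.

\paragraph{Noise.}
Let $0<\eps\le1$. A random dynamics is \emph{$\eps$-noisy} if both of the following
hold.
\begin{itemize}
\item Given the history and the identity of the mover, the move is moderate with
probability at least $\eps$.
\item Either the dynamics is $B$-fair for a fixed $B$, or, given the history, each
proxy that can improve is the next mover with probability at least $\eps$. In
the latter case we set $B=m-1$.
\end{itemize}
All remaining choices may be made by an adversary who sees the history.

\begin{theorem}\label{thm:main}
Assume that the median voter is unique. Consider an $\eps$-noisy dynamics, from
any initial state, whose states are almost surely regular. Then it converges
almost surely to a PNE whose outcome is the true median.

Moreover, for $0<\eta<\gamma$, the expected number of moves after which the outcome
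stays within $\eta$ of the true median is at most $C_1+C_2\log(\gamma/\eta)$. Here
$C_1$ depends only on $m,B,\eps$ and $P/\gamma$, and $C_2$ only on $B$ and $\eps$.
\end{theorem}

The proof has three parts. A bounded run of moderate moves removes all strays. A
further bounded run makes the radius smaller than $\gamma$. After that, no
better-response can undo the progress.

\subsection{Return to a Monotone State}\label{sec:return}

Even a moderate move can create a stray, so we cannot simply count strays.
Instead, we measure how many followers they have passed.

For $j\in L$, let the \emph{height} of $j$ be the number of distinct positions of
followers in $[0,s_j]$, capped at $|L|$. It is $0$ exactly when $j$ is not a stray.
Let $h$ be the largest height in $L$, and let $c$ be the number of proxies in $L$
that attain it. Put
\[
\Phi_L=|L|(h-1)+c\quad\text{if }h\ge1,\qquad \Phi_L=0\quad\text{if }h=0.
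\]
Define $\Phi_R$ symmetrically, and let $\Phi=\Phi_L+\Phi_R$. Then $0\le\Phi\le m^2$,
and $\Phi=0$ exactly in monotone states. If $L$ has strays, its \emph{leader} is its
lowest-indexed proxy at $u$. The leader of $R$ is defined in the same way with
$v$.

\begin{lemma}\label{lm:potential}
A moderate move increases neither $\Phi_L$ nor $\Phi_R$. If it leaves $\Phi$
unchanged, then the mover is not a leader and the leaders stay the same.
\end{lemma}
\begin{proof}
Let the mover be $j\in L$. We claim that its new height is $0$ or less than $h$.
Suppose $x\ge0$. Then the move is leftward and interior. By
Observation~\ref{obs} and \eqref{eq:uv}, we have $x<\mu'\le\mu\le u$, with a follower
at $\mu'$.

In the new state at most $k-1$ voters are strictly left of $\mu'$. They include
$j$, all followers in $(0,x]$, and at least $k-|L|$ followers with non-positive
positions. So at most $|L|-2$ followers are in $(0,x]$, and the new height of $j$
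is below the cap. Since a follower lies in $(x,u]$, this height is less than $h$.

If $h=0$, it follows that $\Phi_L$ stays $0$. If $h\ge1$, then no proxy arrives at
height $h$ or above. When the mover had height $h$, either $c$ or $h$ drops, and so
does $\Phi_L$. When it had a smaller height, $\Phi_L$ and the leader are
unchanged.\qed
\end{proof}

It remains to show that leaders get opportunities to move. Call a state
\emph{blocked} if it has a stray but no leader can improve.

\begin{lemma}\label{lm:blocked}
A $B$-fair run of moderate moves through regular states contains at most $m+B+2$
consecutive blocked states.
\end{lemma}
\begin{proof}
Call a state \emph{low}, \emph{level} or \emph{high} if $w<\mu$, $w=\mu$ or $w>\mu$,
respectively. If $\mu>0$, then by \eqref{eq:uv} the set $L$ has a leader, located at
or right of $\mu$. Lemma~\ref{lm:who}(a) now gives the following.
\begin{itemize}
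\item[(i)] In a blocked high state $\mu\le0$, and if $\mu=0$ then $L$ has no stray.
In a blocked low state $\mu\ge0$, and if $\mu=0$ then $R$ has no stray.
\item[(ii)] In a blocked level state a follower is at $\mu$. Otherwise $\mu\ne0$, say
$\mu>0$, and by regularity only one voter is at $\mu$. Then $k-1$ voters are left
of $\mu$, and the leader of $L$ can improve.
\item[(iii)] A moderate move into a blocked level state is homing and has
$x\ne w'$. Indeed, an interior move does not produce a level state. A homing move
with $x=w'=\mu'$ lands on a follower by (ii). Then $\mu'=p_j\ne0$, contrary to
regularity.
\end{itemize}

\emph{There are at most $m+1$ consecutive blocked level states.} Consider a move
between two of them, say leftward. By (iii), Lemma~\ref{lm:br} and
Lemma~\ref{lm:who}(b),
\[
p_j\le x<w'<w\le s_j.
\]
A follower is at $w'$, so $s_j-p_j>\gamma>x-p_j$. Thus each such move increases the
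number of proxies at distance less than $\gamma$ from their peaks.

\emph{There are at most $B+1$ consecutive low states.} Fix a proxy with peak
$p_{\max}$. It can improve in every regular low state. By fairness, it suffices to
show that its move from a low state does not produce a low state. An interior
move produces a high state. If a homing move produced a low state, then $w'=x$ by
Lemma~\ref{lm:br}. No proxy would be at $\mu'$, so a follower would be there, with
$x<\mu'<p_{\max}$. This contradicts $p_{\max}-x<\gamma$. The same bound holds for
high states.

\emph{A blocked state that follows a blocked low state is low.} Let $s$ be blocked
and low, and suppose that the next state $s'$ is blocked and not low. By
Lemma~\ref{lm:who}(b), a leftward move from $s$ is made by the proxy at $w$. It
leaves the median unchanged and produces a low state. So the move is rightward,
and $x\ge w'\ge\mu'$ by Lemma~\ref{lm:br}. In fact $x>\mu'$, using (iii) if $s'$ is
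level. Hence $\mu'=b\ge\mu\ge0$.

If $s'$ is high, then (i) gives $\mu=\mu'=0$. It also shows that $R$ has no stray in
$s$ and that $L$ has none in $s'$. By Lemma~\ref{lm:potential}, $s'$ has no stray at
all, a contradiction.

If $s'$ is level, then a proxy other than the mover is at $\mu'$. No proxy is at
$\mu$ in $s$, so $\mu'>\mu\ge0$. At least $k$ voters are at or left of $\mu$ in $s$, so
at least $k-1$ are strictly left of $w'=\mu'$ in $s'$. The leader of $L$ is not one
of them. Hence it can improve, again a contradiction.

The same holds for high states. A sequence of consecutive blocked states
therefore consists of at most $m+1$ level states, followed by at most $B+1$ states
that are all low or all high.\qed
\end{proof}

\begin{theorem}\label{thm:return}
Consider a $B$-fair run of moderate moves through regular states, from any initial
state. After $K_0=m^2(2B+1)(m+B+3)$ moves, all of its states are monotone.
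\end{theorem}
\begin{proof}
Suppose that $\Phi$ is positive and unchanged during $(2B+1)(m+B+3)$ consecutive
moves. By Lemma~\ref{lm:potential}, the leaders stay the same and do not move. By
Lemma~\ref{lm:blocked}, at least $2B+1$ of these moves are made in states where a
leader can improve. There are at most two leaders, so one is passed over $B+1$
times, contrary to fairness. As $\Phi\le m^2$ is an integer that never increases,
the claim follows.\qed
\end{proof}

\subsection{Shrinking the Radius}

We say that $y$ \emph{beats} $z$ if a voter at $0$ chooses $y$ over $z$. In a monotone
state, the outcome is whichever of $u$ and $v$ beats the other. The next lemma
groups moves in a way similar to the meta-moves of \citet{bielous2023}. Put
$\theta=1-\frac12 4^{-B}$.

\begin{lemma}\label{lm:shrink}
In a $B$-fair run of moderate moves from a monotone state, the radius never
increases. For each integer $i\ge0$, it is at most $\theta^iP$ after
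$(B+1)(m+i+2)$ moves. If it is initially less than $\gamma$, then $2B+2$ moves
multiply it by at most $\theta$.
\end{lemma}
\begin{proof}
All states are monotone by Lemma~\ref{lm:potential}. Suppose that the outcome is
$v>0$, so $\rho=-u$. A move by a proxy of $R$ keeps the outcome positive: either it
is rightward, or it goes to a winning point $x\in[p_j,v)$. So it leaves $\rho$
unchanged. A move by a proxy of $L$ goes to a negative point that beats $v$, and
the new radius is $v\le\rho$. We call a move that changes the sign of the outcome a
\emph{switch}. Every proxy of $L$ can improve while the outcome is positive. Hence,
by symmetry, any $B+1$ consecutive moves include a switch.

A \emph{phase} consists of a switch and the at most $B$ moves before the next
switch. The radius of the next phase is the absolute value of the final outcome
of this one. Consider a phase of radius $\rho$ opened by $j\in R$. Before the
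switch, the outcome was $u=-\rho$, which beat all reports of $R$. So, as long as
only $j$ moves, its reports win and lie in $(0,p_j]$. By Lemma~\ref{lm:who}(b), a
proxy that is not at the outcome can now move only leftward. Such a move makes it
the only proxy at the outcome, at or right of its peak, so no rightward move
follows in this phase. Thus the final outcome is at most the last report in $j$'s
opening sequence of moves. In particular, it is at most $p_j\le P$.

Call the phase \emph{exceptional} if $p_j$ beats $-\rho$. If it is not exceptional,
then reporting $p_j$ yields $-\rho$, so $j$'s opening moves are interior, with $b=0$
and $r=\rho$. The first lands in $(0,\rho/2]$. Each later one leaves at least a
quarter of the remaining distance to $\rho$. The next radius is therefore at most
$\theta\rho$.

Only the first phase opened by $j$ can be exceptional. It ends with $v\le p_j$. The
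next phase ends with an outcome that beats $v$, and hence beats $p_j$, and later
radii are no larger in absolute value than that outcome. So at most $m$ phases
are exceptional, and after $m+i+2$ switches the radius is at most $\theta^iP$. If
$\rho<\gamma$, then no phase is exceptional, and two switches suffice to gain a
factor of $\theta$.\qed
\end{proof}

With Theorem~\ref{thm:return} and Lemma~\ref{lm:regular}, this gives a
deterministic result that does not need a unique median voter.

\begin{corollary}\label{cor:det}
If a $B$-fair dynamics has only regular states, and all but finitely many of its
moves are moderate, then its outcome converges to the true median.
\end{corollary}

\subsection{Locking in the Median}

A noisy dynamics may make infinitely many moves that are not moderate, so strays
can keep reappearing. We show that near a unique median voter they are harmless.
Call a state \emph{locked} if $u<v$, $\rho<\gamma$, and there is at most one stray.

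\begin{lemma}\label{lm:lock}
Assume that the median voter is unique.
\begin{itemize}
\item[\textup{(a)}] In a locked state $|w|\le\rho$. If there is a stray, then no other
proxy can improve, and a moderate move produces a monotone state.
\item[\textup{(b)}] Every better-response in a locked state produces a locked state,
and does not increase $\rho$.
\item[\textup{(c)}] If $\rho\to0$ in a dynamics from a locked state, then the dynamics
converges to a PNE with outcome $0$.
\end{itemize}
\end{lemma}
\begin{proof}
First consider any state with $u<v$, $u<\gamma$ and $v>-\gamma$. Exactly $k-1$ voters
have negative peaks, and every follower except the one at $0$ is outside
$(-\gamma,\gamma)$. Hence $\mu=u$ if $u>0$, $\mu=v$ if $v<0$, and $\mu=0$ otherwise.
In every case,
\begin{equation}\label{eq:duel}
u\le\mu\le v,\quad\text{and $w$ is whichever of $u$ and $v$ beats the other.}
\end{equation}

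(a) The bound follows from \eqref{eq:duel}. A stray is at $w=\mu$. All other proxies
of $L$ are strictly to its left, and all other proxies of $R$ are strictly to its
right. As $|w|<\gamma$, the former could only move leftward and the latter
rightward, and Lemma~\ref{lm:who}(b) rules out both. The stray is a leader and
$\Phi=1$, so Lemma~\ref{lm:potential} gives the last claim.

(b) Let the mover be $j\in L$. Since $p_j\le-\gamma<w$, we have $w'<w\le v$. If
$x\ge v$, then at most $k-1$ voters remain strictly left of $v$. This gives
$\mu'\ge v$ and hence $w'\ge v$, which is impossible. So the new value $u'$ of $u$
satisfies $u'<v<\gamma$, and \eqref{eq:duel} applies to the new state. Since $w'<v$,
we get $w'=u'$ and $|u'|\le|v|$. The new radius is $|v|\le\rho$. By (a), no proxy
other than $j$ is a stray.

(c) Split the moves into maximal blocks made by proxies of the same side. By the
proof of (b), the radius is constant and positive after the first move of a
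block. So there are infinitely many blocks.

Consider a block of $L$ that follows a block of $R$. It starts with outcome $v$,
which beats all reports of $L$. Its first mover $j$ must therefore make a winning
report, strictly right of the other reports of $L$. Now $w=u\le\mu$, so no other
proxy of $L$ can improve, by Lemma~\ref{lm:who}(b). Repeating this argument, all
moves of the block are winning reports of $j$. Thus, from the second block on,
every new report has absolute value at most the current radius. Each proxy's
report is consequently eventually constant or tends to $0$.

In the limit state $u=v=0$, so $\mu=w=0$. For $j\in L$, fewer than $k-1$ other voters
have negative locations, and a proxy of $R$ is at $0$. So $a=\ell=0$, and $j$ cannot
improve. The same holds for $R$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Given any history and any $T$, with probability at least $\eps^{2T}$ the next $T$
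moves (or all remaining moves, if the dynamics stops) are moderate and form a
$B$-fair run. For a random order, this follows by requiring the movers to obey the
queue rule.

Take the least $i\ge0$ with $\theta^iP<\gamma$, and let $K=K_0+(B+1)(m+i+2)$. By
Theorem~\ref{thm:return} and Lemma~\ref{lm:shrink}, such a run of length $K$ ends in
a monotone state with $\rho<\gamma$, which is locked. So the dynamics stops or
reaches a locked state within $K\eps^{-2K}$ moves in expectation. If it stops, the
outcome is $0$ by Lemma~\ref{lm:regular}.

Once locked, the dynamics stays locked and its radius never increases. By
Lemmas~\ref{lm:lock}(a) and~\ref{lm:shrink}, each further group of $2B+3$ moves
multiplies the radius by at most $\theta$, with conditional probability at least
$\eps^{4B+6}$. Hence $\rho\to0$ almost surely, and Lemma~\ref{lm:lock}(c) gives
convergence. The expected number of moves until $|w|\le\eta$ holds forever is at
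most
\[
K\eps^{-2K}+(2B+3)\,\eps^{-(4B+6)}
\left\lceil\frac{\log(\gamma/\eta)}{\log(1/\theta)}\right\rceil ,
\]
which has the stated form.\qed
\end{proof}

\begin{corollary}\label{cor:random}
Assume that the median voter is unique, and start from the truthful state. Each
of the following converges almost surely to a PNE at the true median.
\begin{itemize}
\item[\textup{(a)}] Any $\eps$-noisy dynamics of truth-oriented proxies.
\item[\textup{(b)}] The \emph{uniform truth-oriented dynamics}. Here the mover is
uniform among the proxies that can improve. It reports its peak if this is a
better-response, and a uniformly random better-response otherwise.
\item[\textup{(c)}] The dynamics with the same choice of mover, in which the report is
always uniform among the better-responses between the mover's peak and the
outcome.
\end{itemize}
\end{corollary}
\begin{proof}
In (a), states are regular by Lemma~\ref{lm:regular}. Part (b) is the special case
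$\eps=\min\{1/4,1/m\}$. In (c), Theorem~\ref{thm:bound} applies and new reports
almost surely avoid all other reports. So the proof of Lemma~\ref{lm:regular}
shows regularity. As $|w-p_j|\le2P$, we may take
$\eps=\min\{1/4,1/m,\gamma/(2P)\}$.\qed
\end{proof}

The true median minimizes the sum of distances to the voters' peaks, so all of
these limits are socially optimal.

\section{Cycles and Divergence}\label{sec:div}

The divergent example of \citet{bielous2023} relies on ever smaller gains and
never repeats a state. Once proxies may cross the median, play can return to an
earlier state.

\begin{theorem}\label{thm:cycle}
The SPG of Example~\ref{ex:main}, whose true positions are distinct integers, has
a truth-oriented dynamics from the truthful state that enters a cycle. The
dynamics is $B$-fair for some $B$, its states are regular, and all reports are
integers.
\end{theorem}
\begin{proof}
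Consider the following moves from the truthful state.
\[
\begin{array}{c|c|l|r|r}
\text{step}&\text{mover}&\ \text{resulting state}&\ \mu\ &\ \wm\\ \hline
0&3&\ (-11,-12,10,13)\ &0\ &10\\
1&2&\ (-11,9,10,13)&1\ &9\\
2&1&\ (-6,9,10,13)&1\ &-6\\
3&3&\ (-6,9,-5,13)&0\ &-5\\
4&4&\ (-6,9,-5,4)&0\ &4\\
5&1&\ (-3,9,-5,4)&0\ &-3\\
6&4&\ (-3,9,-5,2)&0\ &2\\
7&2&\ (-3,-12,-5,2)&-3\ &-3\\
8&1&\ (-11,-12,-5,2)&-5\ &-5\\
9&3&\ (-11,-12,12,2)&0\ &2\\
10&4&\ (-11,-12,12,10)&0\ &10
\end{array}
\]
Every move shifts the outcome toward the mover's peak without passing it, so it
is a better-response. Steps 7--9 are truthful. A truthful report would leave the
outcome unchanged in steps 0--6, and would change it to $-11$ in step~10. So all
moves are truth-oriented, and the states are regular by Lemma~\ref{lm:regular}.

Now repeat steps 1--10 with the roles of Proxies 3 and 4 exchanged. Exchanging the
peaks $12$ and $13$ changes no median or outcome in this verification. We return
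to the state reached in step~0. Every proxy moves during this cycle of length
$20$, so repeating it is $20$-fair.\qed
\end{proof}

\begin{remark}
The example also shows that Theorem~\ref{thm:bound} fails for unrestricted
better-responses. If the movers in steps 7 and 8 report $-100$, the outcomes up to
step~9 are the same. Proxy~4 can then report $13$ and obtain the outcome
$12>\Delta$.
\end{remark}

Step~2 is possible because a second follower is close to the true median. If that
follower is exactly at the median, the pattern can occur at every scale, and
noise will keep finding it.

\begin{theorem}\label{thm:tie}
In Example~\ref{ex:main}, move the follower at $1$ to $0$. Then, almost surely, the
outcome of the uniform truth-oriented dynamics from the truthful state does not
converge, and its limit superior is $\Delta$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:regular}, the dynamics never stops and its states are regular.
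Theorem~\ref{thm:return} does not need a unique median voter. So, given any
history, with probability bounded away from $0$ the next $K_0+1$ moves visit a
monotone state with a positive outcome. (The extra move is a switch, if one is
needed.) This outcome is at most $\Delta=11$.

From there, let the next six movers be $2,1,3,4,1,4$, and let their reports
$x_1,\dots,x_6$ have signs $+,-,-,+,-,+$. Throughout, one or two reports are
negative and the rest are positive, so the median remains $0$. Each mover starts
on its own side of $0$, while the outcome $w$ is on the other side and
$|w|<|p_j|$. Its better-responses thus form the interval between $w$ and $-w$, and
the required sign has probability $1/2$. Each report wins, and almost surely
$|x_1|>\dots>|x_6|$. The state is now $(x_5,x_1,x_3,x_6)$, with
$x_3<x_5<0<x_6<x_1$.

Let the next movers be $2,1,3$. Their truthful reports yield the outcomes $x_5$,
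$x_3$ and $x_6$ in turn. Each is an improvement, so these are the reports they make.
The state becomes $(-11,-12,12,x_6)$. Finally, let Proxy~4 move. Its report wins and
is uniform between $x_6$ and $11$. For $0<\eta<11$, it exceeds $11-\eta$ with
probability at least $\eta/11$.

Each required mover is selected with probability at least $1/4$. So the whole
pattern has bounded length and conditional probability bounded away from $0$, and
almost surely it occurs infinitely often. The outcome is therefore negative
infinitely often, and above $11-\eta$ infinitely often. Letting $\eta\to0$ along a
sequence and using Theorem~\ref{thm:bound} completes the proof.\qed
\end{proof}

\section{Conclusions and Future Work}

Proxies need not stay on their own side for manipulation to find the true
median. For truth-oriented proxies who start from the truth, noisy play and a
unique median voter turn the distance bound $\Delta$ into almost-sure convergence.
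Beyond that setting, it suffices to avoid irregular states. Without a unique
median voter, the bound $\Delta$ can be tight in the limit even for uniformly random
play.

Our bound on the time to reach a locked state is large, since the proof waits for
one long run of moderate moves. It would be interesting to know whether the
uniform dynamics locks in time polynomial in $m$ and $P/\gamma$. We also leave open
which games with several median voters converge, and whether the results extend
to state-dependent tie-breaking or to partial information.

\appendix
\section{Wrong Limits without Fairness or Regularity}\label{app}

Both examples use the SPG of Example~\ref{ex:main}, whose median voter is unique.

\paragraph{Fairness.}
It is not enough to offer every proxy infinitely many turns. Start from the state
$(-6,9,10,13)$, reached in step~2 in the proof of Theorem~\ref{thm:cycle}, and let
Proxies 3 and 1 alternate moderate moves. The median stays at $1$. Each move is
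interior, takes the outcome to the other side of $1$, and at least halves its
distance from $1$. So the outcome converges to $1\ne\med$.

By Lemma~\ref{lm:who}(b), Proxy~2 cannot improve when the outcome is left of $1$,
and Proxy~4 cannot improve when it is right of $1$. Both can be offered turns at
exactly these times.

\paragraph{Regularity.}
In the irregular state $(1,1,1,1)$, every proxy has $a=b=1$ and $d(1)=0$. No single
proxy can change the outcome, so this is a PNE with outcome $1\ne\med$.

\end{document}
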